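# Optimal Transport with Large Symmetry Groups: A Threshold at Dimension Eight

Claude

*Autonomous unpublished manuscript*

## Abstract

Orbit reduction turns a symmetric optimal transport problem into a small problem on the orbit space, but its running time still grows at least linearly with the order of the group $G$. We determine the dimensions in which this dependence can be made polylogarithmic, assuming $\mathrm P\ne\mathrm{NP}$. We consider linear OT with Euclidean cost in $\mathbb R^d$, for fixed $d$. The input lists one point per orbit and describes $G$ by rational rotation angles and coset representatives, as is possible for every finite orthogonal group in suitable coordinates. For $d\le7$, we compute an implicitly represented plan within $2^{-L}$ of optimal in time polynomial in $L$, $\log|G|$ and the size of the remaining data. For $d\ge8$, computing the cost to within $|G|^{-3}$ is NP-hard, even between two single orbits of a cyclic group. Underlying these results is a dichotomy of independent interest: a weighted sum of three cosines can be minimized over $\mathbb Z_M$ to high precision in polynomial time, whereas for four cosines this is NP-hard.

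## 1. Introduction

Discrete optimal transport (OT) finds the cheapest way to move one finitely supported probability measure onto another. When the two measures have a common symmetry, much of this computation is redundant. Takeda et al. (2024) exploited this for cyclic groups, and Zhang et al. (2026) extended the approach to free actions of arbitrary finite groups. For a group $G$ with $m$ source orbits and $n$ target orbits, linear OT reduces to an $m\times n$ problem whose costs are the distances between orbits.

The reduced problem is small, but forming it is expensive. The pipeline of Zhang et al. processes all $mn|G|^2$ entries of the cost matrix. Even when the orbits are known, it takes a minimum over $|G|$ entries for each pair of them. For Euclidean data in fixed dimension, however, the group can be described by $O(\log|G|)$ bits and a bounded number of matrices. In the plane, the nearest point of a cyclic orbit is found by rounding one angle. This suggests that the group might never need to be enumerated.

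This work shows that enumeration can be replaced by a polynomial-time computation up to dimension seven, and no further unless $\mathrm P=\mathrm{NP}$. The reason is geometric. The squared distance to a rotating point in $\mathbb R^d$ is a sum of $\lfloor d/2\rfloor$ cosines, which must be minimized over a lattice of angles. Four cosines can form a valley that is both level and curved, and finding lattice points near its floor encodes quadratic congruences. With three cosines, a valley cannot bend unless its floor rises or falls by a corresponding amount.

Our contributions, all in the input model of Section 2.2, are the following.

**A lower bound in dimension eight.** Computing the transport cost to $O(\log|G|)$ bits is NP-hard, already for a cyclic group and $m=n=1$ (Theorem 3.1). With nine orbits on each side, the instances satisfy both standing assumptions of Zhang et al.

**A matching algorithm up to dimension seven.** For every finite subgroup of $O(d)$ with $d\le7$, the cost and a compact plan can be computed to $L$ bits in time polynomial in $L$, $\log|G|$ and the size of the remaining data (Theorem 4.1).

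**Approximation in every fixed dimension.** If a further factor $1+\varepsilon$ is allowed, the time is $\varepsilon^{-\lfloor d/2\rfloor}$ times a polynomial (Theorem 4.4). The threshold is therefore a feature of high precision.

The closest work on orbit distances is by Bürgisser et al. (2024), who treat continuous tori. They prove NP-hardness when the dimension is part of the input, and give a factor-2 approximation for compact tori in fixed dimension. To our knowledge, neither hardness in a fixed dimension nor a high-precision algorithm up to dimension seven was known for finite groups.

Our threshold has an analogue in integer polynomial optimization. In two variables, cubics are tractable (Del Pia et al., 2016), while quartics are NP-hard by a reduction from quadratic congruences (Manders & Adleman, 1978; De Loera et al., 2006). We borrow two ideas from this literature: squaring the equation of a parabola, and cutting a sublevel set into tractable regions. Recent work extends the classification by degree to every fixed dimension (Ari & Hildebrand, 2026; Wei, 2026). Those algorithms do not apply here, because $L$ bits of a cosine require a degree that grows with $L$.

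## 2. Preliminaries

### 2.1. SG-LOT: Linear OT with Symmetry Groups

Let $G\le O(d)$ be finite. Let $s_1,\dots,s_m$ and $t_1,\dots,t_n$ be points of the unit ball representing the source and target orbits. Probability vectors $\alpha$ and $\beta$ give the masses of the orbits, and each mass is spread uniformly over its orbit. SG-LOT asks for the minimum cost $\mathrm{OPT}$ of a coupling of these two measures under the Euclidean distance.

A *compact plan* consists of a coupling $\Gamma$ of $\alpha$ and $\beta$ together with elements $g_{ij}\in G$. It represents the plan that moves mass $\Gamma_{ij}/|G|$ from $hs_i$ to $hg_{ij}t_j$ for every $h\in G$. Its cost is $\sum_{i,j}\Gamma_{ij}|s_i-g_{ij}t_j|$. Conversely, any plan induces a coupling of the orbit masses. Hence

$$
\mathrm{OPT}=\min_\Gamma\ \langle K,\Gamma\rangle,\qquad K_{ij}=\min_{g\in G}|s_i-gt_j|. \tag{1}
$$

This is the reduction of Takeda et al. (2024) and Zhang et al. (2026, Proposition 4.1). It does not require a free action.

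### 2.2. Succinct Description of the Group

Put $k=\lfloor d/2\rfloor$ and write $\mathbb R^d=\mathbb C^k\times\mathbb R^{d-2k}$. For $\theta\in\mathbb R^k$, let $R_\theta$ multiply the $i$-th complex coordinate by $e^{2\pi\mathrm i\theta_i}$ and fix the real coordinate, if there is one.

In *succinct SG-LOT*, the representatives and masses are rational, and the group is given as

$$
G=\{R_\theta h:\ \theta\in\Lambda_0,\ h\in\mathcal H\}. \tag{2}
$$

Here $\Lambda_0\supseteq\mathbb Z^k$ is a rational lattice with a basis written in binary, and $\mathcal H$ is a list of orthogonal matrices. Their entries may be irrational. We assume that they are available to any requested number of bits in time polynomial in that number.

In suitable orthonormal coordinates, every finite subgroup of $O(d)$ has the form (2) with $|\mathcal H|=O_d(1)$ and a lattice basis of $O_d(\log|G|)$ bits. Indeed, Jordan's theorem gives an abelian subgroup of index $O_d(1)$. That subgroup is simultaneously block diagonal, with planar rotations and signs as its blocks. The elements whose signs are all positive form a subgroup of index at most $2^d$ in it.

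### 2.3. Computational Tools

We use three known results. For an interval or parallelepiped $B$, we write $tB$ for its dilate by $t$ about its center.

**Fact 2.1** (Manders & Adleman, 1978). *Given integers $0\le a<b$ and $X\ge0$ in binary, it is NP-complete to decide whether $j^2\equiv a\pmod b$ for some integer $j$ with $|j|\le X$.*

**Fact 2.2** (Lenstra, 1983). *Mixed-integer linear programs of fixed dimension are solvable in polynomial time. Moreover, let $\Lambda$ be a rational affine lattice of fixed rank, and let $B$ be a full-dimensional rational parallelepiped in its affine hull. In polynomial time one can find either a point of $\Lambda\cap B$, or $O(1)$ lattice hyperplanes of that hull covering $\Lambda\cap6B$.*

The second statement is the branching step of Lenstra's algorithm. One maps $B$ to a cube and reduces the lattice basis. Then either rounding gives a point of $B$, or some family of lattice hyperplanes is widely spaced.

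**Fact 2.3** (Collins, 1975; see Basu et al., 2006). *Consider a first-order formula over the reals with rational coefficients and a fixed number of variables. In time polynomial in the number, degrees and bit lengths of its polynomials, one can eliminate its quantifiers and find an algebraic point satisfying it, if one exists. The point can be approximated in time polynomial also in the number of bits requested.*

## 3. Hardness of Succinct SG-LOT

This section shows that the dependence on $|G|$ cannot be polylogarithmic in dimension eight unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.1.** *For every fixed $d\ge8$, it is NP-hard to compute the value of succinct SG-LOT to additive error $|G|^{-3}$. This holds even when $m=n=1$ and $G$ is a cyclic group acting freely on both orbits.*

### 3.1. A Curved Valley from Four Cosines

Take an instance $(a,b,X)$ of Fact 2.1 and put $Z=\max(b,X)$. Let $M$ be any integer with $M\ge C_0Z^{18}$ and $\log M$ polynomial in the input length, where $C_0$ is a large absolute constant. The group will have order $M$, so its order can be chosen to be a power of two, for example. Set

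$$
P=\lfloor M^{1/3}\rfloor,\qquad Q=\lceil M/P\rceil,\qquad r=PQ-M.
$$

Then $P^2\le Q\le2P^2$ and $0\le r<P$. Let $\Lambda$ be the lattice of all $(\xi,\zeta)\in\mathbb R^2$ for which

$$
j=P\xi+r\zeta\qquad\text{and}\qquad l=\xi+Q\zeta \tag{3}
$$

are integers. It contains $\mathbb Z^2$ with index $M$, and the quotient is cyclic with generator $(-Q,1)/M$. Define

$$
y=\pi\Big(\zeta+\frac a{bQ}\Big),\qquad x=2\pi\xi+y,\qquad c=\frac{2\pi bQ}{P^2},
$$

$$
\Phi=\cos x-\cos y+c\sin y,\qquad
\Psi=\Phi^2+P^{-3}\big(\sin^2\pi\xi+\sin^2\pi\zeta\big). \tag{4}
$$

Near the origin, the curve $\Phi=0$ is close to the parabola $j^2=a+bl$. The second term of $\Psi$ excludes the rest of the curve and measures $|j|$.

**Lemma 3.2.** *If the congruence has a solution with $|j|\le X$, then $P^5\min_\Lambda\Psi\le\pi^2X^2+1$. Otherwise $P^5\min_\Lambda\Psi>\pi^2X^2+5$.*

The proof is in Appendix A.1.

### 3.2. Realization by Two Orbits

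Expanding $\Phi^2$ gives a constant and sinusoids in $2y$, $x-y$, $x+y$ and $2x$. The second term of $\Psi$ introduces no new frequency. Therefore

$$
\Psi=c_0+\operatorname{Re}\sum_{i=1}^4c_ie^{2\pi\mathrm i\theta_i},\qquad
\theta=(\zeta,\ \xi,\ \xi+\zeta,\ 2\xi+\zeta), \tag{5}
$$

with explicit coefficients of size $O(Z^2)$. Up to a positive factor and an additive constant, such a function is the squared distance from a fixed point of $\mathbb C^4$ to a rotating one. Appendix A.2 uses this to complete the proof of Theorem 3.1.

**Remark.** Zhang et al. assume that $G$ is the full symmetry group of each point set and acts freely, and that different orbits have different distance patterns (their Assumptions 3.1 and 3.3). Appendix A.2 shows that for $d=8$ the hardness persists under these assumptions, with $m=n=9$.

## 4. Fast Algorithms for Succinct SG-LOT

We now show that the dimension in Theorem 3.1 cannot be lowered unless $\mathrm P=\mathrm{NP}$.

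**Theorem 4.1.** *For $d\le7$, a deterministic algorithm for succinct SG-LOT computes $\mathrm{OPT}$ to within $2^{-L}$, and a compact plan of cost at most $\mathrm{OPT}+2^{-L}$, in time polynomial in the input length and $L$.*

### 4.1. Reduction to a Sum of Cosines

By (1), it suffices to find a nearly optimal $g_{ij}$ for each pair of orbits and then solve an $m\times n$ linear program. Fix a pair and an element $h\in\mathcal H$, and write $s=s_i$ and $t=ht_j$. With superscripts denoting complex coordinates,

$$
|s-R_\theta t|^2=A+4\sum_{i=1}^k|s^{(i)}||t^{(i)}|\sin^2\pi(\theta_i+\varphi_i), \tag{6}
$$

where $A\ge0$ is independent of $\theta$ and $2\pi\varphi_i=\arg t^{(i)}-\arg s^{(i)}$. The phase is arbitrary if either coordinate vanishes.

Round $t$, and then the amplitudes and phases, to $2L+O(1)$ bits, keeping the amplitudes positive. This changes every distance by an arbitrarily small constant multiple of $2^{-L}$. It remains to minimize

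$$
F(\theta)=\sum_{i=1}^ka_i\sin^2\pi\theta_i\qquad\text{over}\qquad\Lambda=\varphi+\Lambda_0, \tag{7}
$$

where $a_i\in(0,1]$ and $\varphi$ are rational. By periodicity, the minimum is attained in the cube $[-\frac12,\frac12]^k$. For $d\le7$ we may take $k=3$, adding integer-valued dummy coordinates if necessary. Theorem 4.1 thus follows from the next statement, with $\eta=2^{-2L-O(1)}$.

**Proposition 4.2.** *Let $k=3$ and let $\eta\le\frac12$ be a power of two. A point $\theta\in\Lambda$ with $F(\theta)\le\min_\Lambda F+7\eta$ can be found in time polynomial in the input length and $\log(1/\eta)$.*

### 4.2. Structure of the Sublevel Sets

On the cube, $F$ is within constant factors of $\sum_ia_i\theta_i^2$. Fact 2.2 therefore reduces the search to a bounded number of planes. The difficulty lies within a plane, where the sublevel sets can be thin and nonconvex.

Let the plane be $\nu\cdot\theta=\text{const}$ with $\nu\in\mathbb Z^3\setminus\{0\}$. Divide the cube into 64 boxes of side $\frac14$. On each box, every summand of $F$ is monotone and is either convex or concave. Let $\Omega$ be a two-dimensional intersection of the plane with a box. We choose rational coordinates $(w,u)$ on the plane and call the $u$-direction *vertical*.

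- If some $\nu_i=0$, take $u=\theta_i$, and let $w$ be one of the other two coordinates that is nonconstant on the plane. Then $F$ is monotone on the vertical fibers of $\Omega$.
- Otherwise, relabel so that the first two summands are both convex or both concave. Take $u=\nu_1\theta_1$ and $w=\nu_1\theta_1+\nu_2\theta_2$. Then $F$ is convex on all vertical fibers or concave on all of them.

A *track* over an interval $J$ is the graph of an affine function $u=\ell(w)$, $w\in J$, contained in $\Omega$. For a function $f$, call $J$ *$(f,\tau,\tau')$-good* if there are two tracks over $J$ with the following property: every point of $\Omega$ with $w\in J$ and $f\le\tau$ is joined to one of the tracks by a vertical segment on which $f\le\tau'$. Subintervals of good intervals are good.

**Proposition 4.3.** *Let $\tau\le4$, $0<\eta\le\frac12$ and $\rho=\lceil\log_2(2\|\nu\|_\infty/\eta)\rceil$. The projection of $\Omega$ to the $w$-axis can be divided into $O(\rho^3)$ closed intervals that are $(F,\tau,\tau+\eta)$-good.*

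This is the step that separates three cosines from four. A level, curved valley such as that of $\Phi^2$ would require a power of $1/\eta$ many segments. The proof, in Appendix A.3, rests on an exact differential identity that links the bending of a valley to the variation of $F$ along its floor.

### 4.3. Lattice Search

Over a good interval, the sublevel set is covered by dilates $3B$ of polynomially many parallelograms $B$, each lying in a slightly larger sublevel set. For each $B$, Fact 2.2 either finds an acceptable lattice point or leaves $O(1)$ lines to search. On a line, the problem is solved by root isolation. Appendix A.4 gives the procedure and proves Proposition 4.2.

### 4.4. Approximation in Any Fixed Dimension

At moderate precision, enumeration of the group can be avoided in every fixed dimension.

**Theorem 4.4.** *Fix $d$. For rational $0<\varepsilon\le1$, a compact plan for succinct SG-LOT of cost at most $(1+\varepsilon)\mathrm{OPT}+2^{-L}$ can be computed in time $\varepsilon^{-\lfloor d/2\rfloor}$ times a polynomial in the input length and $L$.*

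The proof, in Appendix A.5, adds a grid search to the comparison of chordal and angular distance used by Bürgisser et al. (2024).

## 5. Discussions

Several questions remain. (1) Theorem 3.1 excludes time polylogarithmic in $|G|$ unless $\mathrm P=\mathrm{NP}$, but it does not exclude a small power of $|G|$. The best exponent in dimension eight is unknown. (2) Our algorithm relies on quantifier elimination and is a complexity result. A practical version would compute the tracks directly. (3) We assume that the group is supplied in the form (2), and we compute values to a prescribed precision. Recovering the group and deciding exact ties are separate problems. (4) Entropic OT replaces the minimum in (1) by a sum over the group. It would be interesting to know whether that sum has a similar threshold.

## 6. Conclusion

For Euclidean linear OT with a succinctly described symmetry group, orbit reduction can be carried out to high precision in time polylogarithmic in the group order in all dimensions up to seven. From dimension eight onward the same task is NP-hard, even when the reduced transport problem has a single variable.

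## A. Proofs

### A.1. Proof of Lemma 3.2

*Proof.* All implied constants are absolute. By the choice of $C_0$, the ratio $P/Z^6$ exceeds any constant we need. Note that $2\pi\le c\le4\pi Z$, and that $\Psi$ is $\mathbb Z^2$-periodic by (5).

**Localization.** We show that two kinds of lattice points satisfy

$$
\xi=O(Z/P),\qquad\zeta=O(Z^2/P^2). \tag{8}
$$

The first kind are the points with $|j|\le Z$ and $|l|\le Z^2$. For these, (8) follows by inverting (3):

$$
\xi=(Qj-rl)/M,\qquad\zeta=(Pl-j)/M.
$$

The second kind are the points with $|\xi|,|\zeta|\le\frac12$ and $P^5\Psi\le15Z^2$. For these, $4(\xi^2+\zeta^2)\le P^3\Psi\le15Z^2/P^2$, so $\xi$, $\zeta$, $x$ and $y$ are all $O(Z/P)$. Moreover,

$$
c|\sin y|\le|\Phi|+|\cos x-\cos y|=O(Z/P^{5/2})+O(Z^2/P^2).
$$

Hence $y=O(Z^2/P^2)$. Since $0\le a/(bQ)\le P^{-2}$, the same bound holds for $\zeta$.

**Expansion.** Consider a lattice point satisfying (8). By (3), $j=O(Z)$ and $\xi=j/P+O(Z^2/P^2)$. Also $y=O(Z^2/P^2)$, and so

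$$
\frac{x^2}2=\frac{2\pi^2j^2}{P^2}+O(Z^3/P^3).
$$

Substituting $\zeta=(l-\xi)/Q$ gives

$$
cy=\frac{2\pi^2(bl+a-b\xi)}{P^2}=\frac{2\pi^2(bl+a)}{P^2}+O(Z^2/P^3).
$$

Taylor expansion gives $\Phi=cy-x^2/2+O(x^4+y^2+c|y|^3)$, and this remainder is $O(Z^3/P^3)$. Writing $E$ for the integer $bl+a-j^2$, we obtain

$$
P^5\Psi=P\big(2\pi^2E+O(Z^3/P)\big)^2+\pi^2j^2+O(Z^3/P).
$$

If $E=0$, then $|P^5\Psi-\pi^2j^2|=O(Z^6/P)\le1$. If $E\ne0$, then $P^5\Psi\ge P>15Z^2$.

**The two cases.** Suppose $j$ solves the congruence and $|j|\le X$. Taking $l=(j^2-a)/b$ gives a point of the first kind with $E=0$, so $P^5\Psi\le\pi^2X^2+1$.

Conversely, suppose some lattice point has $P^5\Psi\le\pi^2X^2+5$. This is at most $15Z^2$, so after translation by $\mathbb Z^2$ the point is of the second kind. Then $E=0$ and $\pi^2j^2\le\pi^2X^2+6$. Hence $j^2\equiv a\pmod b$ and $|j|\le X$. $\square$

### A.2. Proof of Theorem 3.1

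*Proof.* It suffices to treat $d=8$, since further coordinates can be set to zero. Let $G$ be generated by $R_\vartheta$, where

$$
\vartheta=(1,\,-Q,\,1-Q,\,1-2Q)/M.
$$

This group has order $M$. As $(\xi,\zeta)$ ranges over $\Lambda$, the rotation $R_\theta$ with $\theta$ as in (5) ranges over $G$. Put

$$
t=\tfrac14(1,1,1,1),\qquad s=-(\bar c_1,\bar c_2,\bar c_3,\bar c_4)/N
$$

in $\mathbb C^4$, where the positive integer $N=O(Z^2)$ is large enough that $|s|\le\frac14$. Then

$$
|s-R_\theta t|^2=|s|^2+|t|^2+\frac{\Psi-c_0}{2N}.
$$

By (1), $\mathrm{OPT}^2$ is the minimum of this expression. By Lemma 3.2, its values in the two cases are separated by an explicit interval of length $2/(NP^5)\ge2M^{-2}$. The endpoints of this interval are computable to $O(\log M)$ bits in polynomial time. Since $\mathrm{OPT}\le1$, any estimate of $\mathrm{OPT}$ with error $O(M^{-3})$ decides the congruence problem.

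Finally, move $s$ by at most $M^{-3}$ to a rational point with $O(\log M)$ bits whose first complex coordinate is nonzero. This changes $\mathrm{OPT}$ by at most $M^{-3}$. The generator multiplies the first coordinate by a primitive $M$-th root of unity, so $G$ acts freely on both orbits. $\square$

**The assumptions of Zhang et al.** Let $e_1,\dots,e_8$ be the standard basis of $\mathbb R^8$. Replace $s$ by the nine representatives $s,\ s+\delta_1e_1,\dots,s+\delta_8e_8$, with equal masses. Take the $\delta_i$ to be positive rationals smaller than $M^{-3}$ and than $|s^{(1)}|/M$, and such that the nine norms are distinct. They can be chosen greedily, since $|s+\delta e_i|$ takes each value at most twice. Do the same for $t$. The action remains free, and $\mathrm{OPT}$ changes by at most $2M^{-3}$.

No coordinate of $\vartheta$ is an integer, so every orbit has centroid zero. An isometry preserving the source set therefore fixes the origin and preserves each orbit. After composing with an element of $G$, it fixes $s$. Distinct points of $Gs$ are at distance at least $4|s^{(1)}|/M$, so $s+\delta_ie_i$ is the unique point of its orbit nearest to $s$. The isometry thus fixes every $e_i$ and is the identity. Hence $G$ is the full symmetry group of the source set.

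The mean squared distance from a source point to the target set is its squared norm plus a constant. Different source orbits therefore have different distance patterns. The same arguments apply to the target set.

### A.3. Proof of Proposition 4.3

Suppose first that $F$ is monotone or concave on vertical fibers. From any point of a fiber, $F$ is then nonincreasing toward at least one end. Cut the $w$-axis at the at most six vertices of $\Omega$, and use the upper and lower edges as tracks.

In the remaining case,

$$
F=F_1(u)+F_2(w-u)+F_3(w),\qquad\Omega=\{u\in U_1,\ w-u\in U_2,\ w\in U_3\}.
$$

Here $U_i$ is an interval of length $|\nu_i|/4$, which is a quarter period of $F_i$. The functions $F_1$ and $F_2$ are strictly convex on their intervals, and

$$
F_i'''=-\omega_i^2F_i',\qquad\omega_i=2\pi/|\nu_i|. \tag{9}
$$

Put $\Delta=2^{-\rho}\|\nu\|_\infty/4\le\eta/8$. Since $|\partial_uF|\le2\pi$, a vertical displacement of at most $\Delta$ changes $F$ by at most $\eta$.

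**The valley floor.** Let $\gamma(w)$ be the minimizer of $F$ on the fiber over $w$, and let $\mu(w)$ be the minimum value. Both

$$
u_1(w)=\gamma(w)\qquad\text{and}\qquad u_2(w)=w-\gamma(w)
$$

are nondecreasing, and hence 1-Lipschitz. To see this, consider the minimizers of $F_i(x)-zx$ over $x\in U_i$, for $i=1,2$. They are continuous and nondecreasing in $z$, their sum takes every value in $U_1+U_2$, and they are optimal for that sum.

The *secant* over an interval $J$ is the affine function $\ell$ that agrees with $\gamma$ at the endpoints of $J$. Its graph is a track. By vertical convexity, $J$ is good provided that

$$
F(w,\ell(w))\le\tau+\eta\qquad\text{whenever }w\in J\text{ and }\mu(w)\le\tau. \tag{10}
$$

In particular, (10) holds if $|\ell-\gamma|\le\Delta$ on $J$.

**First subdivision.** To *cut an interval dyadically* means to cut it at the points whose distance from an endpoint is $2^{-i}$ times its length, for $i=1,\dots,\rho$. This gives two *end pieces* and $O(\rho)$ *inner pieces*. For each inner piece $J$, the interval $3J$ lies within the original interval.

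Cut $U_1$ and $U_2$ dyadically. By monotonicity, the range of $w$ splits into $O(\rho)$ closed intervals $I$ on each of which $u_1$ and $u_2$ stay in fixed pieces. If either piece is an end piece, the secant over $I$ is within $\Delta$ of $\gamma$, so $I$ is good.

Now fix an $I$ for which both pieces are inner. On an inner piece, each of $F_i'$ and $F_i''$ is nonzero and varies by a factor of at most 2. Indeed, up to constant factors and order, they are the sine and cosine of an angle in a range $[x,2x]\subset(0,\pi/4]$. The minimizer is interior, so on $I$ we may define

$$
z(w)=F_1'(u_1(w))=F_2'(u_2(w)).
$$

The function $z$ has constant sign and varies by a factor of at most 2. By the implicit function theorem, $\gamma$ is smooth on $I$. Put

$$
v_i=u_i',\qquad\kappa_i=F_i''(u_i)>0,\qquad\kappa=\kappa_1+\kappa_2,\qquad\chi=\omega_1^2v_1^3+\omega_2^2v_2^3.
$$

**Lemma A.1.** *On $I$,*

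$$
z''=-\chi z,\qquad z\chi'=3\kappa(\gamma'')^2,\qquad\mu'''+\omega_3^2\mu'=(\omega_3^2-\chi)z. \tag{11}
$$

*Consequently $\chi$ is monotone, and $I$ splits into at most eight intervals on which $\mu$ is monotone.*

*Proof.* Differentiating $z=F_i'(u_i)$ twice and using (9) gives

$$
z'=\kappa_iv_i,\qquad z''=\kappa_iv_i'-\omega_i^2zv_i^2\qquad(i=1,2).
$$

We have $v_1+v_2=1$ and $v_1'=-v_2'=\gamma''$. Multiply the equation for $z''$ by $v_i$ and sum over $i$. This gives $z''=z'(v_1'+v_2')-\chi z=-\chi z$. Subtracting the two equations for $z''$ instead gives

$$
\kappa\gamma''=z(\omega_1^2v_1^2-\omega_2^2v_2^2).
$$

Since $\chi'=3\gamma''(\omega_1^2v_1^2-\omega_2^2v_2^2)$, the second identity follows. The third follows from $\mu'=z+F_3'$, the first identity and (9).

The second identity shows that $\chi$ is monotone. Put $f=F_3'$, which does not vanish in the interior of $U_3$. Then

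$$
(z'f-zf')'=(\omega_3^2-\chi)zf.
$$

Thus $I$ splits into at most two intervals on which $z'f-zf'$ is monotone, and into at most four on which it does not change sign. On the interior of each of these, $z/f$ is monotone, so $\mu'=f(1+z/f)$ changes sign at most once. $\square$

Write $\operatorname{osc}_J$ for the difference between the maximum and the minimum of a function on $J$.

**Lemma A.2.** *There is an absolute constant $C\ge1$ with the following property. If $3J\subseteq I$ and $\ell$ is the secant over $J$, then*

$$
F(w,\ell(w))-\mu(w)\le C\operatorname{osc}_{3J}\mu\qquad(w\in J).
$$

*Proof.* Let $\delta=|J|$ and $\bar z=\max_I|z|$. We have $|\ell-\gamma|\le\delta\int_J|\gamma''|$, so Cauchy–Schwarz gives $(\ell-\gamma)^2\le\delta^3\int_J(\gamma'')^2$.

Between the secant and the floor, $u$ and $w-u$ remain in their inner pieces. Hence $\partial_u^2F\le2\min_J\kappa$ there. Since $\partial_uF=0$ on the floor, Taylor's theorem and (11) give

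$$
F(w,\ell(w))-\mu(w)\le\delta^3\int_J\kappa(\gamma'')^2\le\tfrac13\,\delta^3\,\bar z\,\operatorname{osc}_J\chi. \tag{12}
$$

Since $\chi$ is monotone, one of the two outer thirds $J'$ of $3J$ has the following property: on $J'$, the function $\omega_3^2-\chi$ does not change sign and has absolute value at least $\frac12\operatorname{osc}_J\chi$.

Write $J'=[w_0,w_0+\delta]$ and define $\psi(w_0+t\delta)=t^3(1-t)^3$ for $0\le t\le1$. The function $\psi$ and its first two derivatives vanish at the endpoints. By (11) and integration by parts,

$$
\int_{J'}(\omega_3^2-\chi)z\psi=-\int_{J'}\big(\mu-\mu(w_0)\big)\big(\psi'''+\omega_3^2\psi'\big).
$$

The left side has absolute value at least $\frac12\operatorname{osc}_J\chi\cdot\frac{\bar z}2\cdot\frac\delta{140}$. Since $\omega_3\delta\le\omega_3|U_3|=\pi/2$, the right side is $O(\delta^{-2}\operatorname{osc}_{J'}\mu)$. Hence $\delta^3\bar z\operatorname{osc}_J\chi=O(\operatorname{osc}_{3J}\mu)$, and (12) gives the claim. $\square$

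**Final subdivision.** Take one of the at most eight subintervals of $I$ on which $\mu$ is monotone. The closure of its part where $\mu>\tau$ satisfies (10), because there $\mu\le\tau$ is possible only at an endpoint, where the secant meets the floor.

On the remaining part, $0\le\tau-\mu\le4$. Cut it where $\tau-\mu$ crosses the values $(\eta/C)(1+1/C)^i$, for $i=0,1,\dots$. This gives $O(\rho)$ intervals $I'$, each satisfying

$$
\max_{I'}\mu+C\operatorname{osc}_{I'}\mu\le\tau+\eta.
$$

Cut each $I'$ dyadically. Its inner pieces satisfy (10) by Lemma A.2. Its end pieces have length at most $\Delta$. Since $\gamma$ is monotone and 1-Lipschitz, their secants are within $\Delta$ of $\gamma$, so they satisfy (10) as well.

Each of the three subdivisions multiplies the number of intervals by $O(\rho)$. This proves Proposition 4.3. $\square$

### A.4. Proof of Proposition 4.2

*Proof.* We describe a test for a rational threshold $\tau\in(0,3]$. It either fails or returns a point of $\Lambda$ with $F\le\tau+6\eta$, and it does not fail if $\min_\Lambda F\le\tau$. The test succeeds at $\tau=3$. Bisection over the multiples of $\eta$ then finds a successful $\tau$ such that $\tau-\eta$ is zero or fails. This gives the required error $7\eta$.

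Using Taylor's theorem, compute a rational polynomial $\tilde F$ of degree $O(\log(1/\eta))$ with $|F-\tilde F|\le\eta$ on the cube. For the analysis, suppose that a point $\theta^*\in\Lambda$ in the cube has $F(\theta^*)\le\tau$.

On a rational segment in the cube, the points of $\Lambda$ form a computable arithmetic progression, possibly empty. Univariate root isolation finds one with $\tilde F\le\tau+\eta$ if it exists, and such a point is an acceptable output. It therefore suffices either to find an acceptable point directly or to list polynomially many segments, one of which contains $\theta^*$.

**Step 1: reduction to planes.** Choose rationals $r_i>0$ with $\tau/(120a_i)\le r_i^2\le\tau/(30a_i)$, and let $B=\prod_i[-r_i,r_i]$. The bound $\sin^2\pi x\le\pi^2x^2$ gives $F\le\tau$ on $B$. The bound $\sin^2\pi x\ge4x^2$ for $|x|\le\frac12$ gives $\theta^*\in6B$.

Fact 2.2 yields an acceptable point or $O(1)$ lattice planes, one of which contains $\theta^*$. Intersect each plane with the 64 boxes, and list the intersections of dimension at most one. Process each two-dimensional intersection $\Omega$ as follows. Let $D$ be a common denominator of the $w$-coordinates of the lattice points in its plane.

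**Step 2: finding good intervals.** Apply Proposition 4.3 with threshold $\tau+2\eta\le4$. It shows that the projection of $\Omega$ has a division into polynomially many $(\tilde F,\tau+\eta,\tau+4\eta)$-good intervals. Goodness of a rational interval is a first-order statement with a fixed number of variables: four for the tracks, two for a point and one for a position on the vertical segment. Fact 2.3 decides it and supplies the tracks.

Bisect the projection recursively, stopping at intervals that are good or shorter than $1/D$. An interval that is not good has a cut point of the above division in its interior. Hence only polynomially many intervals are split at each depth, and the depth is polynomial.

A short interval contains at most one multiple of $1/D$, and we list the fiber over it. For each good interval $J$, round the endpoints of its tracks to rational points of the same fibers. Polynomially many bits suffice to preserve goodness with $\tau+5\eta$ in place of $\tau+4\eta$.

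**Step 3: reduction to lines.** Consider each such $J$ and each of its tracks $\ell$, and list the track itself. The heights $u-\ell(w)$ of the points of $\Lambda\cap\Omega$ are multiples of some $1/D'$. Both $D'$ and a bound on these heights have polynomial bit length. Thus every nonzero height lies between $\sigma$ and $2\sigma$ for one of polynomially many values $\sigma=\pm2^i/D'$.

For each $\sigma$, let $W_\sigma$ be the set of $w\in J$ for which the segment from $(w,\ell(w))$ to $(w,\ell(w)+\sigma)$ lies in $\Omega\cap\{\tilde F\le\tau+5\eta\}$. By Fact 2.3, this set is a computable union of polynomially many closed intervals. Replace each by the convex hull $W$ of the multiples of $1/D$ that it contains, discarding it if there are none.

If $W$ is a point, list the fiber over it. Otherwise apply Fact 2.2 to the parallelogram

$$
B_W=\{(w,\ \ell(w)+t\sigma):\ w\in W,\ 0\le t\le1\}.
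$$

A lattice point of $B_W$ has $F\le\tau+6\eta$ and is acceptable. In the other outcome we obtain $O(1)$ lines covering $\Lambda\cap3B_W$, and we list their intersections with $\Omega$.

**Correctness.** If $\theta^*$ lies in a lower-dimensional intersection or over a short interval, it is on a listed segment. Otherwise $\theta^*=(w^*,u^*)$ lies over a good interval. Since $\tilde F(\theta^*)\le\tau+\eta$, it is joined to some track $\ell$ by a vertical segment on which $\tilde F\le\tau+5\eta$.

If its height is zero, it lies on that track. If not, its height lies between $\sigma$ and $2\sigma$ for one of our values $\sigma$, and then $w^*\in W_\sigma$. Hence $\theta^*$ lies on a listed fiber or in some $3B_W$. In every case we find an acceptable point or list a segment through $\theta^*$. The number of operations and all bit lengths are polynomial. $\square$

### A.5. Proof of Theorem 4.4

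*Proof.* Use the reduction of Section 4.1, which is valid for every fixed $k$. Since $A\ge0$ in (6), it suffices to minimize $\sqrt F$ over $\Lambda$ to within a factor $1+\varepsilon$. Rounding errors are absorbed by the term $2^{-L}$. The case $k=0$ is trivial.

Choose rationals $b_i\in[\sqrt{a_i},2\sqrt{a_i}]$ and put $\|\theta\|=\max_ib_i|\theta_i|$. The function $\sqrt F$ is the Euclidean norm of the vector $(\sqrt{a_i}\sin\pi\theta_i)_i$. It is therefore $\pi\sqrt k$-Lipschitz for $\|\cdot\|$, and it satisfies $\sqrt{F(\theta)}\ge\|\theta\|$ on the cube.

Compute $r=\min_\Lambda\|\theta\|$ by Fact 2.2. If $r=0$, the origin is optimal. Otherwise a minimizer $\theta^*$ of $F$ in the cube satisfies

$$
r\le\|\theta^*\|\le\sqrt{F(\theta^*)}\le\pi\sqrt k\,r.
$$

Cover the set $\{\|\theta\|\le\pi\sqrt k\,r\}$ by $O_k(\varepsilon^{-k})$ rational boxes of $\|\cdot\|$-diameter at most $\varepsilon r/(\pi\sqrt k)$. Using Fact 2.2, find a lattice point in each box that contains one, and return the best of these points. The point found in the box of $\theta^*$ satisfies

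$$
\sqrt F\le\sqrt{F(\theta^*)}+\varepsilon r\le(1+\varepsilon)\sqrt{F(\theta^*)}.\qquad\square
$$
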